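# Power-aware replica placement with continuous speeds: hardness, and the limits of incremental placement

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study replica placement in tree networks when requests can be split among ancestors and server speeds are continuous. This relaxation guides the incremental placement heuristic of Aupy, Benoit, Journault and Robert. We settle its complexity for every efficiently computable convex power function. If the function has at most one corner (a maximum speed counts as one), the heuristic is optimal. Otherwise, and in particular for cubic power, the problem is NP-hard. Next, we consider cubic power with a finite maximum speed. On some trees, every incremental algorithm that becomes feasible as early as possible needs $(3/2-o(1))k$ servers to match the optimal dynamic power of $k$ servers, and loses a factor $4-o(1)$ if it uses only $k$. Conversely, the heuristic, completed by a rule for overloaded placements, always matches this power with $2k$ servers. With positive discrete speeds whose consecutive ratios are at most $\rho$, rounding up its loads has a worst-case ratio between $\rho^3$ and $\rho^3+2$.

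*Keywords:* replica placement; tree network; continuous speeds; NP-hardness; incremental algorithm; lower bound.

## 1. Introduction

In this paper, we examine how far the approach of Aupy, Benoit, Journault and Robert [1] to power-aware replica placement can be pushed. Clients sit at the leaves of a tree, and their requests may be shared among servers on the path to the root. A server pays a static power, plus the cube of its speed.

With discrete speeds, minimizing the total power is NP-complete, even for servers that are already placed [1]. With continuous speeds, requests can be optimally assigned to placed servers in polynomial time. The heuristics of [1] therefore work with continuous speeds first. They add servers one at a time, always making the best addition, and only then select discrete speeds.

This raises two questions. Could the greedy placement be replaced by an exact polynomial algorithm for continuous speeds? And how much is lost by adding servers one at a time? The guarantee in [1] concerns only placed servers, and a ratio for the complete heuristics is left open there.

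Our first contribution is a dichotomy for efficiently computable convex power functions (Theorem 1). With at most one corner, the greedy placement is optimal. In all other cases the problem is NP-hard, already with three levels of nodes. Thus discrete speeds are not the only source of difficulty.

Our second contribution is a pair of bounds for cubic power. Under a finite maximum speed, an incremental algorithm that becomes feasible as early as possible may need almost $50\%$ more servers to match the optimal dynamic power (Theorem 2). On the other hand, twice as many servers always suffice for the greedy placement, with or without a maximum speed (Theorem 3). When there is a maximum speed, overloaded placements are ranked by their unserved requests, a point that [1] leaves unspecified. For positive discrete speeds, we then determine the ratio of the complete GREEDY heuristic up to an additive $2$ (Theorem 4).

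Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the dichotomy, Section 5 gives the lower and upper bounds, and Section 6 concludes.

## 2. Related work

Benoit, Rehn-Sonigo and Robert [2] minimize the number of identical servers in polynomial time. The second pass of their algorithm repeatedly selects the node with the largest useful flow, and we use the same rule for overloaded placements. Theorem 1 shows exactly which convex power functions keep their problem tractable.

Power was introduced in [3] for the *Closest* policy, and in [1] for the *Multiple* policy studied here. Their hardness proofs use discrete speeds. Tsidulko [4] proves hardness of uniform soft-capacitated facility location on trees, using transportation costs and site-dependent opening costs. Like [1] and [4], we encode a number problem by branches with two choices, but our servers are identical, their power is convex, and transport is free.

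The power saved by a placement is submodular. The general analysis of greedy covering gives logarithmic factors [5], as in the machine activation problem of Khuller, Li and Saha [6]. Theorem 3 obtains the factor $2$ on trees, with no loss in dynamic power. Nested solutions are compared with the optimum of each size in the work of Mettu and Plaxton [7], and we adopt that viewpoint. Lemma 1 below is an instance of Fujishige's theorem on lexicographically optimal bases [8]. Exchange arguments like that of Lemma 2 are classical for greedy placement in trees, see for instance [9].

## 3. Framework

This section describes the model, and then the tools used throughout. Table 1 lists the notations.

| Symbol | Meaning |
|---|---|
| $\mathcal N$, $r$, $T_v$ | Internal nodes, root, subtree of $v$ |
| $d_v$, $D_v$ | Requests attached to $v$, requests in $T_v$ |
| $P$, $\varphi$, $W$ | Static power, dynamic power function, maximum speed |
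| $F(S)$, $F_k^*$ | Dynamic power of $S$, its minimum over $\lvert S\rvert\le k$ |
| $o_v^S(t)$, $m_x^S(t)$ | Overflow of $v$ and marginal of $x$ at capacity $t$ |
| $G_k$ | Greedy placement with $k$ servers |

*Table 1: Main notations.*

### 3.1. Replica placement

Requests are rational, and we assume $D_v>0$ for all $v\in\mathcal N$. A node counts among its own ancestors. A *placement* is a set $S\subseteq\mathcal N$ of servers, all switched on, and the other nodes are *free*. The requests attached to $v$ can be split among the servers that are ancestors of $v$.

A placement is *closed* if it contains the ancestors of all its servers. Moving a server to a free parent preserves any assignment, so closed placements suffice. The *junction* of two nodes is their lowest common ancestor. In a set of nodes, one *closest* to $z$ is one whose junction with $z$ is lowest.

### 3.2. Power consumption model

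A server with load $w\le W$ consumes $P+\varphi(w)$, where $P\ge0$ and $W$ is rational or infinite. The function $\varphi$ is continuous, convex and non-decreasing, with $\varphi(0)=0$. The *cubic model* is $\varphi(w)=w^3$.

Let $F(S)$ be the minimum of $\sum_j\varphi(w_j)$ over all assignments to $S$. If there is none, $S$ is *infeasible* and $F(S)=\infty$. We assume that $\mathcal N$ is feasible.

A *corner* of $\varphi$ is either a point of $(0,W)$ around which $\varphi$ is not affine, or $W$ itself when it is finite. We call $\varphi$ *efficiently computable* if it can be evaluated at rational points to $b$ bits in time polynomial in $b$ and in the size of the point.

### 3.3. Optimization problems

For a fixed $\varphi$, the CONTINUOUS problem is to find $S$ minimizing $P|S|+F(S)$. In the DISCRETE problem of [1], a server runs at one of the speeds $s_1<\dots<s_K$, no smaller than its load, and consumes $P+s_i^3$ at speed $s_i$.

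### 3.4. Overflows and the greedy placement

Give each node $v$ a capacity $\kappa_v\ge0$, and serve as many requests as possible from the leaves up. The *overflow* of $v$ is
$$o_v=\Big(d_v+\sum_{c\text{ child of }v}o_c-\kappa_v\Big)^+,$$
and $o_r$ is the least possible number of unserved requests. Raising $\kappa_x$ by $\delta$ lowers $o_r$ by exactly
$$\min\Big(\delta,\ \min_{a\text{ ancestor of }x}o_a\Big).\tag{1}$$
In particular, moving capacity to an ancestor never increases $o_r$.

We write $o_v^S(t)$ when the servers of $S$ have capacity $t$ and the free nodes have capacity $0$. The *marginal* of $x$ is $m_x^S(t)=o_r^S(t)-o_r^{S+x}(t)$. By (1), marginals can only decrease when $S$ grows. Finally, let
$$\langle f\rangle_\lambda=\int_0^\lambda 6t\,f(t)\,dt,\qquad \langle f\rangle=\langle f\rangle_\infty .$$

**Lemma 1.** *Let $r\in S$. If the limit $W$ is ignored, one assignment minimizes $\sum_j(w_j-t)^+$ for all $t$ simultaneously, and this minimum is $o_r^S(t)$. In the cubic model, every feasible $S$ satisfies $F(S)=\langle o_r^S\rangle$.*

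*Proof.* Truncating all loads at $t$ shows that $\sum_j(w_j-t)^+\ge o_r^S(t)$ for any assignment. Take an assignment minimizing $\sum_jw_j^3$. If a request goes to a server of load above $t$, then all its eligible servers have load above $t$, since otherwise a small transfer would save power. Such requests cannot leave this set of servers, which gives the reverse inequality. This assignment respects $W$ whenever $S$ is feasible, and $w^3=\langle(w-t)^+\rangle$. □

The *greedy placement* starts with $G_1=\{r\}$ and adds one free node $z$ at a time, in two phases:

1. While the current placement is infeasible, $z$ maximizes $m_z(W)$. Let $k_0$ be the number of servers at the end of this phase.
2. Afterwards, $z$ minimizes the resulting dynamic power.

A free parent is at least as good as its child, so we never select a node before its parent. Other ties are arbitrary. We set $G_k=\mathcal N$ for $k>|\mathcal N|$. If $W\ge D_r$, then $k_0=1$ and this is the placement step of [1].

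## 4. Complexity results

In this section, we classify the power functions by the complexity of CONTINUOUS.

**Theorem 1.** *Let $\varphi$ be a power function as in Section 3.2.*

1. *If $\varphi$ has at most one corner, then $F(G_k)=F_k^*$ for all $k$. Hence one of the $G_k$ solves CONTINUOUS.*
2. *If $\varphi$ is efficiently computable and has at least two corners, then CONTINUOUS is NP-hard, even on trees with three levels of nodes.*

The second case contains the cubic model, with or without a maximum speed. It also contains servers that share their time between idling and two positive speeds. With two levels of nodes the problem is easy, because an optimal placement consists of the root and its most demanding children.

**Lemma 2.** *Let $H\ni r$ be closed, and let $z$ be a free node with parent in $H$ that maximizes $m_z^H(t)$. Every non-empty set $Y$ of free nodes contains a node $x$ such that $o_r^{(H+z)\cup(Y-x)}(t)\le o_r^{H\cup Y}(t)$.*

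*Proof.* If $Y$ meets $T_z$, take $x$ in $T_z$, with $x=z$ if possible. Otherwise take $x$ closest to $z$, with junction $b$. Let $Q$ be the least overflow among the ancestors of $b$. Let $\alpha_z$ be the minimum of $t$ and of the overflows from $z$ up to $b$, with $b$ excluded, and define $\alpha_x$ likewise.

In $H$ we have $\min(\alpha_z,Q)\ge\min(\alpha_x,Q)$. Adding $Y-x$ leaves $\alpha_z$ unchanged and can only lower $\alpha_x$ and $Q$. The inequality therefore survives, and (1) concludes. □

*Proof of Theorem 1.* **At most one corner.** If there is no corner, $F$ is the same for all feasible placements. Otherwise, let $\tau$ be the corner.

If $\tau<W=\infty$, then $\varphi(w)=c_1w+c_2(w-\tau)^+$ with $c_2>0$, so $F(S)=c_1D_r+c_2\,o_r^S(\tau)$ by Lemma 1. If $\tau=W$, then $F$ is constant on the placements with $o_r^S(\tau)=0$, and infinite on the others.

In both cases, the greedy placement maximizes $m_z(\tau)$ as long as $o_r(\tau)>0$. Lemma 2 transforms an optimal placement into the greedy one, node by node.

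**At least two corners.** We first locate a speed $\tau$ at which $\varphi$ bends enough.

**Lemma 3.** *There are positive rational constants $C,P,\alpha,h_0,\gamma_0$ with the following property. For every large integer $b$ and $h=h_02^{-b}$, we can compute in time polynomial in $b$ a rational $\tau\in[\alpha,W]$, and approximate efficiently two numbers $\pi\in[0,C]$ and $\gamma\in[\gamma_05^{-b},Ch]$, such that $\psi(w)=\varphi(w)-\pi w$ satisfies:*

- *(a) $\psi(w)\ge\psi(\tau)+\gamma\,(|w-\tau|/h-2)$ for all loads $w$;*
- *(b) $\psi$ has slope at most $-\gamma/h$ on $[0,\tau-h]$;*
- *(c) $\varphi$ is $C$-Lipschitz on $[0,\tau]$, $\varphi(\tau)-2\varphi(\tau/2)\ge2P$, and $\psi(\tau)\le-2P$.*

*Proof.* Suppose first that two corners lie in $(0,W)$. Choose rationals $\alpha<\beta<W$ with one corner in $(0,\alpha)$ and one in $(\alpha,\beta)$. Let $C$ be a Lipschitz constant of $\varphi$ on $[0,\beta]$.

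Write $\Delta(\tau,h)=\varphi(\tau-h)-2\varphi(\tau)+\varphi(\tau+h)$. This quantity is positive when $[\tau-h,\tau+h]=[\alpha,\beta]$, and
$$\Delta(\tau,h)=\Delta(\tau-\tfrac h2,\tfrac h2)+2\Delta(\tau,\tfrac h2)+\Delta(\tau+\tfrac h2,\tfrac h2).$$
Approximate evaluations thus let us halve $h$ while keeping a fifth of $\Delta$. After $b$ halvings, set $\gamma=\Delta(\tau,h)/2$ and $\pi=(\varphi(\tau+h)-\varphi(\tau-h))/(2h)$. Then $\psi(\tau\pm h)=\psi(\tau)+\gamma$, and convexity gives (a) and (b).

Otherwise, $W$ is finite and there is exactly one other corner. Take $\alpha$ between them, and let $\sigma$ be the final slope of $\varphi$. Then $\tau=W$, $\pi=\sigma+1\le C$ and $\gamma=h$ satisfy (a) and (b).

In both cases, $\varphi(\tau)-2\varphi(\tau/2)\ge\varphi(\alpha)-2\varphi(\alpha/2)>0$, and we choose $2P$ below this last value. Since $\pi$ is at least the average slope of $\varphi$ on $[\tau/2,\tau]$, we get $\psi(\tau)\le2\varphi(\tau/2)-\varphi(\tau)\le-2P$. □

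We use a reduction from SUBSET-SUM [10]. An instance $\mathcal I_1$ consists of positive integers $a_1,\dots,a_n$ with sum $A$, and a positive integer target $B\le A$. Let $u=4(n+1)h$, and take $b=O(\log(nA))$ such that $h+uA\le\min(P/C,\alpha/2)$.

The instance $\mathcal I_2$ has the static power $P$ of Lemma 3, and the following tree:

- The root has $d_r=\tau-uB$, and children $v_1,\dots,v_n$.
- Each $v_i$ has one child node $x_i$, with $d_{x_i}=y_i$ and $d_{v_i}=\tau+ua_i-y_i$.
- The rational $y_i\in[h+ua_i,\tau/2]$ satisfies $|g_i(y_i)-P|\le\gamma$, where
$$g_i(y)=\psi(\tau)-\psi(\tau+ua_i-y)-\psi(y).$$

We have $g_i(y)=\varphi(\tau)-\varphi(\tau+ua_i-y)-\varphi(y)+\pi ua_i$. Hence
$$g_i(h+ua_i)\le C(h+ua_i)\le P,\qquad g_i(\tau/2)\ge2P-Cua_i\ge P,$$
and bisection finds $y_i$ in polynomial time.

Intuitively, $\pi$ is the price of a request. At this price, branch $i$ is indifferent between using one server, which forwards $ua_i$ requests, and using two servers, which forward none. The root wants to receive exactly $uB$ requests.

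Formally, the total power is $\pi D_r+\sum_j(P+\psi(w_j))$, where $j$ ranges over the servers. Let $\theta=P+\psi(\tau)$ and $\Lambda=\pi D_r+(n+1)\theta$. We bound the contributions to the sum.

- The root, or a branch with one server, contributes at least $\theta-2\gamma+\gamma|w-\tau|/h$, where $w$ is the load of that server. This is (a).
- A branch with no server contributes $0$. By (c), $0\ge\theta+P\ge\theta+Cu\ge\theta+4(n+1)\gamma$.
- A branch with two servers that forwards $e$ requests contributes at least $\theta-\gamma+\gamma e/h$.

For the last bound, let $\sigma_x\le\sigma_v\le-\gamma/h$ be the left slopes of $\psi$ at $d_{x_i}$ and $d_{v_i}$. Since $w_{x_i}\le y_i$, convexity gives
$$\psi(w_{v_i})+\psi(w_{x_i})-\psi(d_{v_i})-\psi(d_{x_i})\ \ge\ -\sigma_ve+(\sigma_x-\sigma_v)(w_{x_i}-y_i)\ \ge\ \gamma e/h .$$
Moreover, $2P+\psi(d_{v_i})+\psi(d_{x_i})$ is within $\gamma$ of $\theta$, by the choice of $y_i$.

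Suppose first that $\sum_{i\in I}a_i=B$. Equip the root, every $v_i$, and every $x_i$ with $i\notin I$. The root and the $v_i$ with $i\in I$ receive load $\tau$, and the other servers process their own requests. The power is at most $\Lambda+n\gamma$.

Suppose now that a solution has power below $\Lambda+2(n+1)\gamma$. Then every branch has a server. Let $I$ be the set of branches with exactly one. Conservation of requests gives
$$\sum|w-\tau|+\sum e\ \ge\ u\,\Big|\sum_{i\in I}a_i-B\Big|,$$
where the first sum is over the root and the branches of $I$, and the second is over the other branches. If the right-hand side were non-zero, the power would be at least $\Lambda-2(n+1)\gamma+\gamma u/h=\Lambda+2(n+1)\gamma$. So $I$ solves $\mathcal I_1$.

Hence, whenever $\mathcal I_1$ has a solution, any optimal placement for $\mathcal I_2$ reveals one. □

## 5. Heuristics

In this section, we work in the cubic model. We give the lower bound first, then the guarantee for the greedy placement, and finally we return to discrete speeds.

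### 5.1. Lower bound

An *incremental algorithm* outputs placements $S_1\subset S_2\subset\cdots$ with $|S_j|=j$, such that $S_j$ is feasible whenever some placement of $j$ servers is. This last condition is necessary for $F(S_j)/F_j^*$ to be bounded. The greedy placement satisfies it by Lemma 2. We put no limit on running time.

**Theorem 2.** *In the cubic model with finite $W$, there are trees and integers $k\to\infty$ on which every incremental algorithm satisfies the following.*

1. *For each fixed $\beta\in[0,1/2]$ and all $j\le(1+\beta)k$, we have $F(S_j)\ge(4-6\beta-o(1))\,F_k^*$.*
2. *For $P=3W^3/4$, every $S_j$ consumes at least $10/7-o(1)$ times the optimal total power.*

*Proof.* Scale so that $W=1$. For $n\ge2$, let $y=1/n^2$ and $\varepsilon=(n-1)/n^3<y$. We build the following tree:

- The root has $d_r=1-n\varepsilon$, and children $v_1,\dots,v_n,z_1,\dots,z_n$.
- Each $z_i$ has $y$ requests.
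- Each $v_i$ has no request of its own, and one child $x_i$ with $1+\varepsilon$ requests.

Intuitively, the $z_i$ are slightly better than the $x_i$ at relieving the root, but they save almost no power.

The root can accept only $n\varepsilon\le1/n$ requests from below. In a feasible placement, each branch $\{v_i,x_i\}$ thus processes at least $1-1/n$ requests, and has a server. Suppose that $p$ branches have two servers, and that $q$ of the $z_i$ are equipped. Feasibility amounts to $(n-p)\varepsilon+(n-q)y\le n\varepsilon$, that is, to
$$p\varepsilon+qy\ge ny .$$
The smallest feasible placements therefore have $p=0$, $q=n$, and $2n+1$ servers. It follows that $S_{2n+1+p}$ contains every $z_i$ and has exactly $p$ branches with two servers. Hence
$$F(S_{2n+1+p})\ge(1-1/n)^3\,(n-p+p/4)=n-\tfrac34p-O(1).\tag{2}$$

Now let $k=2n+2$, and equip the root, all the $v_i$ and $x_i$, and $z_1$. Since $n\varepsilon=(n-1)y$, this placement is feasible, with each branch split evenly between its two servers. So $F_k^*\le n/4+O(1)$.

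The first claim follows from (2) with $p\le2\beta n+O(1)$. For $P=3/4$, inequality (2) gives a total power of at least $5n/2-O(1)$ for every $p$, against at most $7n/4+O(1)$ for the optimum. □

### 5.2. Upper bound

**Theorem 3.** *In the cubic model, with finite or infinite $W$, the greedy placement satisfies $F(G_{2k})\le F_k^*$ for all $k$. Moreover, some superset $S$ of $G_{k_0}$ with $|S|\le3k/2$ satisfies $F(S)\le F_k^*$ whenever $F_k^*$ is finite.*

The second statement shows that the constant $3/2$ of Theorem 2 is the exact cost of becoming feasible first. The theorem follows from one proposition for each phase.

**Proposition 1.** *For every feasible closed placement $O$, there is a set $X$ with $|X|\le|O|-k_0/2$ and $F(G_{k_0}\cup X)\le F(O)$.*

**Proposition 2.** *For $i\ge k_0$ and every set $X$ of nodes, $F(G_{i+2|X|})\le F(G_i\cup X)$.*

Indeed, if $O$ is optimal for $k$ servers, then $k_0\le k$. Hence $k_0+2|X|\le2k$ and $k_0+|X|\le3k/2$.

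*Proof of Proposition 1.* Let $H$ be the current greedy placement. We maintain a set $X$ of free nodes with $o_r^{H\cup X}(t)\le o_r^O(t)$ for all $t$, starting from $H=\{r\}$ and $X=O-r$. If $k_0=1$ we are done, so assume $k_0>1$. Unless stated otherwise, overflows and marginals are taken at $t=W$.

Let $z$ be the next selected node, and let $\mu=m_z^H>0$. The successive values of $\mu$ are non-increasing. Just before adding $z$, we declare *late*, one at a time, the nodes $x\in X$ with $\min(W,D_x)>\mu$. Let $L$ be the set of all nodes declared late so far.

A server is *alive* if all its ancestors have positive overflow in $H\cup L$. Since $H\cup L$ only grows, a server never comes back to life.

When $x$ becomes late, we have $m_x^H\le\mu<\min(W,D_x)$. By (1), adding $x$ cancels the overflow of a server above it. So the lowest server above $x$ is no longer alive. In particular, if the parent of $z$ is alive, then $T_z$ contains no late node.

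Call the step *good* if $m_z^{H\cup L}=\mu$, and *bad* otherwise. The selection of the root counts as good. In a bad step, we only remove $z$ from $X$ if it belongs to $X$.

**A good step removes a node from $X$.** If $X$ meets $T_z$, we exchange $z$ for a node of $X\cap T_z$, namely $z$ itself if possible.

Otherwise, note that $H\cup X$ is feasible and $H\cup L$ is not, so $X\setminus L$ is not empty. Take $x\in X\setminus L$ closest to $z$. In $H\cup X-x$, the overflows from $z$ up to the junction, excluded, are those of $H\cup L$. They are thus at least $\mu$ at every $t\le W$.

Since $\min(W,D_x)\le\mu$, formula (1) shows that the marginal of $z$ in $H\cup X-x$ is at least that of $x$, for all $t\le W$. We exchange $x$ for $z$. The root overflow stays zero at $W$, and therefore beyond $W$.

**There are at most as many bad steps as good ones.** We maintain a set $Y\subseteq L\setminus H$ with $o_r^{H\cup Y}=o_r^{H\cup L}$. Adding the same node to both sides preserves this equality, because marginals decrease with the placement. We handle three events.

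- A newly late node $x$ lowers $o_r^{H\cup L}$. We add $x$ to $Y$, and charge the lowest server above $x$. That server was alive, and no longer is.
- A bad step has $m_z^{H\cup L}>0$. The parent of $z$ is alive, so $T_z$ has no late node. As the marginal is below $\mu\le\min(W,D_z)$, adding $z$ cancels the overflow of a server above it. We charge the parent of $z$, which is no longer alive.
- A bad step has $m_z^{H\cup L}=0$. Then $o_r^{H\cup L}\le o_r^H-\mu$, so $Y$ is not empty. Lemma 2 lets us delete a node from $Y$ and keep the equality.

The number of bad steps is therefore at most the number of charges, and each server is charged at most once.

Finally, a charged server other than the root was selected with $\mu=W$, since otherwise its selection would have cancelled the overflow of one of its ancestors. No node was late at that time, so that step was good.

At least $k_0/2$ steps are thus good, and Lemma 1 concludes. □

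For the second phase, the difficulty is that the greedy choice maximizes only an integral of marginals. It need not be the best choice at each capacity $t$. We show that it can always replace *half* of some server.

Fix the current placement $H$. For a free node $x$, let $q_x(t)$ be the least overflow among the servers above $x$, and let the *level* $\ell_x$ be the first zero of $q_x$. The function $q_x$ is continuous, and $q_x(t)+t$ is non-increasing on $[0,\ell_x]$. We have
$$m_x(t)=\min(t,D_x,q_x(t)),$$
and we define
$$c_x(t)=\tfrac12\min(t,D_x),\qquad u_x=\min(c_x,q_x).$$
Write $f\succeq u$ if $\langle f-u\rangle_\lambda\ge0$ for all $\lambda\geq 0$.

**Lemma 4.** *Let $x$ and $z$ be free nodes with $\langle m_x\rangle\le\langle m_z\rangle$.*

1. *If $D_z\ge\frac5{18}\ell_z$, then $m_z\succeq u_x$.*
2. *If $D_z<\frac5{18}\ell_z$, let $g(t)=\min(t,D_z,(\ell_z-t)^+)$. Then $\langle g\rangle\ge\langle u_x\rangle$. If moreover $\ell_x\ge\ell_z$, then $g\succeq u_x$.*

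*Proof.* We start with estimates on $x$ alone. Let $t_0$ be the point where $q_x$ meets $c_x$, let $e=q_x(t_0)$, and let $s=t_0+e$. Then $e=\min(D_x/2,s/3)$.

Define $m^\circ$ and $u^\circ$ as $m_x$ and $u_x$, with $q_x$ replaced by $(s-t)^+$. This line lies below $q_x$ before $t_0$, and above it afterwards. Hence $u_x\le u^\circ$ and $m_x-u_x\ge m^\circ-u^\circ$.

Let $E=\langle m^\circ-u^\circ\rangle$ and $\xi=e/s\le1/3$. Integration gives
$$\langle u^\circ\rangle=3\xi(1-\xi-\xi^2)s^3\le\tfrac59s^3,\qquad
\langle m^\circ\rangle=\begin{cases}6\xi(1-2\xi)s^3&\text{if }\xi\le1/4,\\ \frac34s^3&\text{otherwise.}\end{cases}$$
For $\xi\ge1/4$, we get $E\ge\frac7{36}s^3$. For $\xi\le1/4$, we get $E=3\xi(1-3\xi+\xi^2)s^3$, which is at least $\frac{15}{64}s^3$ when $\xi\ge1/5$. Using $13-53\xi+27\xi^2>0$ on $[0,1/4]$, we obtain
$$E\ge\tfrac7{20}\langle u^\circ\rangle\ \text{ always},\qquad E\ge\tfrac7{36}s^3\ \text{ if }\xi\ge\tfrac15.\tag{3}$$
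In particular, $\langle u_x\rangle\le\frac{20}{27}\langle m_x\rangle$.

**Part 2.** Scale so that $\ell_z=1$, and write $D=D_z$. Then $\langle g\rangle=3D(1-D)$ and $\langle m_z\rangle\le3D-D^3$. Since $21-81D+20D^2>0$ for $D\le5/18$,
$$\langle g\rangle\ge\tfrac{20}{27}\langle m_z\rangle\ge\langle u_x\rangle .$$
If $\ell_x\ge1$, then $q_x\ge g$. Once $u_x$ exceeds $g$, the function $g$ has stopped increasing, while $c_x$ never decreases. So $g-u_x$ is first non-negative and then non-positive, and $g\succeq u_x$ follows.

**Part 1.** Suppose that $\langle m_z-u_x\rangle_\lambda$ takes a negative value. This function of $\lambda$ is eventually constant and non-negative. Scale so that its largest minimizer is $\lambda=1$.

Then $m_z(1)=u_x(1)=:h\le1/2$, and $m_z>u_x$ at points arbitrarily close to the right of $1$. Thus $h>0$ and $\ell_z>1$. Also $m_z\le h$ after $1$, so $u_x$ drops below $h$, which forces $q_x(1)=h$. It follows that $t_0\le1$, $e\ge h$ and $1+h\le s\le3/2$.

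Let $Z=\langle m_z\rangle_1$ and $U=\langle u_x\rangle_1$. On $[0,1]$ we have $m_z\ge\min(t,h)$ and $u_x\le t/2$. Hence
$$3h-h^3\le Z<U\le1,\qquad \langle m_z\rangle\ge\langle m_x\rangle\ge U+E.\tag{4}$$
In particular, $h<0.348$. There are two cases.

*Case $q_z(1)=h$.* Let $R=\int_1^{1+h}6t(1+h-t)\,dt=3h^2+h^3$. Then $\langle m_z\rangle\le Z+R$, so (4) gives $E<R$. On the other hand, $\langle u^\circ\rangle\ge U+R>3h+3h^2$. By (3), $E>\frac{21}{20}h(1+h)$, which exceeds $R$ for $h<0.348$. This is a contradiction.

*Case $D_z=h$.* From $1<\ell_z\le18h/5$, we get $h>5/18$ and
$$\langle m_z\rangle\le3\ell_z^2h-h^3\le37.88\,h^3 .$$
Also $\xi\ge e/(1+e)>1/5$, so $E\ge\frac7{36}s^3$. Next,
$$U\le\langle\min(t/2,s-t)\rangle_1=3s-2-\tfrac49s^3,$$
and therefore
$$3U-E\le9s-6-\tfrac{55}{36}s^3\le6\sqrt{108/55}-6<2.408 .$$
With (4), this yields $37.88\,h^3>4(3h-h^3)-2.408$, that is,
$$41.88\,h^3-12h+2.408>0 .$$
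The left-hand side is convex in $h$, and it is negative both at $5/18$ and at $0.348$. This is again a contradiction. □

*Proof of Proposition 2.* We may assume that the nodes of $X$ are free. We replace each $x\in X$ by two *tokens* on $x$, each of capacity $c_x(t)$. This changes no overflow, because at most $D_x$ requests reach $x$.

Let $\tilde o$ denote the overflows produced by the current placement $H$ together with the remaining tokens. We show that each greedy step lets us delete a token without increasing $\langle\tilde o_r\rangle$. After $2|X|$ steps no token remains, and Lemma 1 concludes.

Let $z$ be the selected node. It maximizes $\langle m_z\rangle$, so Lemma 4 applies to every free node $x$.

If $z$ carries tokens, its new server replaces them. If a descendant of $z$ carries one, the server replaces that token. Assume from now on that $T_z$ has no token.

Consider deleting a token from a node $x$, whose junction with $z$ is $b$. After the deletion, let $Q(t)$ be the least overflow among the ancestors of $b$. Define
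$$f(t)=\min\big(t,\ D_z,\ \tilde o_v(t)\text{ for }v\text{ strictly between }z\text{ and }b\big).$$
By (1), the deletion raises the root overflow by at most $\min(u_x,Q)$. Adding $z$ then lowers it by $\min(f,Q)$.

**Claim.** *If $f\succeq u_x$, then $\langle\min(f,Q)\rangle\ge\langle\min(u_x,Q)\rangle$.*

Let $t_1$ satisfy $\min(u_x(t_1),Q(t_1))>f(t_1)$. We show that $Q\ge f$ on $[0,t_1]$. Note that $f(t_1)<t_1$. If $f(t_1)=D_z$, the conclusion holds because $Q$ is non-increasing.

Otherwise, let $v$ be the highest node strictly between $z$ and $b$ with $\tilde o_v(t_1)=f(t_1)$. At $t_1$, all nodes above $v$ have a larger, hence positive, overflow. When $t$ decreases, each of these overflows grows at least as much as $\tilde o_v$. So $Q\ge\tilde o_v\ge f$ on $[0,t_1]$.

Let $\lambda$ be the supremum of such points $t_1$, or $0$ if there is none. The difference $\min(f,Q)-\min(u_x,Q)$ is at least $f-u_x$ before $\lambda$, and it is non-negative after $\lambda$. The claim follows.

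It remains to choose the token.

*Case $D_z\ge\frac5{18}\ell_z$.* Take a token closest to $z$. The subtrees of the nodes strictly between $z$ and $b$ have no token, so $f\ge m_z$. Lemma 4 gives $f\succeq u_x$, and the claim applies.

*Case $D_z<\frac5{18}\ell_z$.* Call a token on $x$ *high* if $\ell_x\ge\ell_z$. Let $v$ be a server above $z$ such that $T_v$ has no high token. We show that
$$\tilde o_v(t)\ge\ell_z-t\quad\text{for all }t.\tag{5}$$

Take $t'<\ell_z$ above the levels of all tokens in $T_v$. At capacity $t'$, each of these tokens lies below a server whose overflow in $H$ is zero. That server is not above $z$, so it belongs to $T_v$. The tokens thus have no effect on $v$, and $\tilde o_v(t')=o_v^H(t')>0$. Since $v$ is a server, $\tilde o_v(t)\ge t'-t$ for $t\le t'$. Letting $t'$ tend to $\ell_z$ gives (5).

If high tokens exist, take one closest to $z$ among them. Then (5) and Lemma 4 give $f\ge g\succeq u_x$, and the claim applies.

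If none exists, delete any token. Inequality (5) holds for every server above $z$. Adding $z$ therefore saves at least $\langle g\rangle$, while the deletion costs at most $\langle u_x\rangle\le\langle g\rangle$. □

Keeping the best of the placements $G_j$ is consequently a $2$-approximation for CONTINUOUS in the cubic model. By Theorem 2, its ratio is at least $10/7$ when $W$ is finite.

### 5.3. Discrete speeds

Assume that $s_1>0$ and $K\ge2$, and let $\rho=\max_is_{i+1}/s_i$. The *complete* GREEDY heuristic runs the greedy placement in the cubic model with $W=s_K$. For each feasible $G_j$, it rounds the optimal continuous loads up to available speeds, as in [1]. It returns the cheapest result.

**Theorem 4.** *If $s_1>0$, the complete GREEDY heuristic is a $(\rho^3+2)$-approximation for DISCRETE. For every rational $\rho>1$, its worst-case ratio is at least $\rho^3$.*

*Proof.* Let an optimal solution use $k$ servers. Its power is at least $k(P+s_1^3)$, and at least $F_k^*$. A load $w$ is rounded up to a speed $s$ with $s^3\le s_1^3+\rho^3w^3$. By Theorem 3, the rounded placement $G_{2k}$ consumes at most $2k(P+s_1^3)+\rho^3F_k^*$, which gives the upper bound.

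For the lower bound, take speeds $\{1,\rho\}$ and $P=0$. The tree is a root with $n$ children, and each of these $n+1$ nodes has $1+\varepsilon$ requests, where $\varepsilon=(\rho-1)/(n+1)$.

If each child forwards $\varepsilon$ requests, the power is $n+\rho^3$. On the other hand, a feasible placement equips at least $n-\rho$ children. In the continuous optimum, each of them keeps its $1+\varepsilon$ requests, because the root has at least that load. All of them are rounded up to speed $\rho$, for a power of at least $(n-\rho)\rho^3$. □

For evenly spaced speeds $s_i=is_1$, the worst-case ratio of the complete heuristic therefore lies between $8$ and $10$.

## 6. Conclusion

In this paper, we have shown that continuous speeds do not make placement tractable. For efficiently computable convex power functions, either the greedy placement of [1] is optimal, or the problem is NP-hard.

In the cubic model with a finite maximum speed, an incremental algorithm that becomes feasible first may need almost $3/2$ times the optimal number of servers to match the optimal dynamic power. The greedy placement never needs more than twice that number. This also gives a guarantee for the complete GREEDY heuristic with positive discrete speeds, tight up to an additive $2$.

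We have not closed the gap between $3/2$ and $2$. Our lower bound also relies on the maximum speed, and the exact ratio of the greedy placement without such a limit remains to be determined.
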